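# Byzantine-Resilient Optimization Without an Auxiliary Point: The Exact Robustness Threshold for Reference-Free Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to protect multi-dimensional distributed optimization from Byzantine agents is to agree on an auxiliary point and then discard states that are far from it. We determine how much network robustness is needed when that point is dropped. We study *reference-free* filters: memoryless rules that commute with translations and scalings, respond linearly to unanimous neighbors, and have a nondegenerate rest point for a dense set of inputs. The local functions are convex on $\mathbb R^d$, with subgradients bounded by $1$ and asymptotic slope above $\cos\theta$. Each regular agent has at most $F$ Byzantine in-neighbors. We show that some reference-free filter keeps the states bounded on all $r$-robust directed graphs if and only if $r\ge\omega F+1$, where $\omega$ is a Helly number depending only on $d$ and $\theta$. At this threshold, consensus is also achievable. Below it, every such filter can be driven to infinity on some network, for suitable functions and slowly decreasing step-sizes. We also prove that $\omega=\Theta(1+d\sin^2\theta)$.

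## I. Introduction

In Byzantine-resilient distributed optimization, the regular agents of a network try to approach the minimizer of the average of their functions while some of their neighbors send arbitrary messages. For scalar functions, trimming extreme values before each subgradient step suffices on $(2F+1)$-robust graphs [4]. For $d$-dimensional functions, Kuwaranancharoen, Xin and Sundaram [1] noted that coordinate-wise trimming offers no evident guarantee. They added a filter based on distance to a commonly computed *auxiliary point*, proved consensus and convergence to a bounded region on $((2d+1)F+1)$-robust graphs, and proposed weakening this condition as future work. They later showed that the distance filter alone gives boundedness, without a consensus guarantee, on $(2F+1)$-robust graphs [2]. Geometric rates for strongly convex functions appear in [3].

Filters without an auxiliary point are well studied for consensus. Staying in the convex hull of the regular inputs requires redundancy proportional to $dF$ [6], [7], and is achievable on $((d+1)F+1)$-robust graphs [8]. Other validity conditions lead to other thresholds [9], [10], which are governed by Helly numbers in abstract convexity spaces [11]. Those lower bounds prescribe a set in which the outputs must lie. Optimization prescribes no such set, because the gradients may correct the errors of the filter. Other negative results concern particular rules [12] or a one-step contraction requirement [13].

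In this paper, we prove a lower bound that requires only that the states stay bounded. For the reference-free filters defined in Section IV, and the functions defined in Section III, the exact threshold is $r=\omega(d,\theta)F+1$, where

$$
\frac{d\sin^2\theta}{100}\ \le\ \omega(d,\theta)-1\ \le\ \lceil 2d\sin^2\theta\rceil .
$$

Here $\sec\theta$ acts as a condition number. Since $\omega\le d+1$, the auxiliary point is unnecessary for consensus and boundedness at the robustness assumed in [1]. On the other hand, at any fixed condition number above $1$, no reference-free filter can remove the linear dependence on $d$.

## II. Notation and Terminology

### A. General Notation

We write $\|\cdot\|$ for the Euclidean norm. A set $H$ of vectors is *symmetric* if $H=-H$. A *circuit* of $H$ is a minimal linearly dependent subset, such as $\{h,-h\}$.

**Definition 1.** Let $0<\theta<\pi/2$. A symmetric set $H$ of unit vectors in $\mathbb R^d$ is *$\theta$-spanning* if for every unit vector $u$ some $h\in H$ has $\langle h,u\rangle\ge\sin\theta$. Let $\omega=\omega(d,\theta)$ be the least $t$ such that some $\theta$-spanning set has no circuit with more than $t$ elements.

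Clearly $2\le\omega\le d+1$. A $\theta$-spanning set defines a norm $V(x)=\sup_{h\in H}\langle h,x\rangle$ with $\|x\|\sin\theta\le V(x)\le\|x\|$. Its largest circuit size is the Helly number of the half-spaces with normals in $H$, as in Boltyanski's theory of $H$-convexity [14].

### B. Graph Theory

Networks are finite directed graphs, and each node lists its in-neighbors in a fixed order. Following [5], a set $\mathcal S$ of nodes is *$r$-reachable* if some node of $\mathcal S$ has at least $r$ in-neighbors outside $\mathcal S$. A graph is *$r$-robust* if, of any two disjoint nonempty sets, at least one is $r$-reachable. We take $r\ge2$, so all in-degrees of an $r$-robust graph are at least $r$.

### C. Adversarial Behavior

Byzantine nodes may send arbitrary vectors. The other nodes form the regular set $\mathcal R$. Throughout, $F\ge1$ and the Byzantine set is *$F$-local*: each regular node has at most $F$ Byzantine in-neighbors.

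## III. Problem Formulation

Each agent $i\in\mathcal R$ holds a function $f_i$, and the goal is to approach a minimizer of $\sum_{i\in\mathcal R}f_i$.

**Assumption 1.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex, has subgradients of norm at most $1$, and satisfies $\liminf_{\|x\|\to\infty}f_i(x)/\|x\|>\cos\theta$.

The functions in [1] are convex, with bounded subgradients and nonempty bounded sets of minimizers. After a common rescaling, any finite collection of them satisfies Assumption 1 for some $\theta$. This angle plays the role of the angle in [1, Proposition 2].

## IV. Filtering Without an Auxiliary Point

As in [1], each regular agent starts at a minimizer $x_i[0]$ of its own function and iterates

$$
z_i[k]=\Phi\big(x_i[k];\,y_i[k]\big),\qquad x_i[k+1]=z_i[k]-\eta[k]\,g_i[k]. \tag{1}
$$

Here $y_i[k]$ is the list of received vectors and $g_i[k]\in\partial f_i(z_i[k])$. The filter $\Phi$ is defined on lists of every length $n\ge r$.

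Call $\Phi(x;y)-x$ the *pull* on $x$. A point $x^0$ with zero pull is a *firm rest point* of $y$ if, for every neighborhood $U$ of $x^0$, the pulls on the points of $U$ cover a neighborhood of $0$.

**Definition 2.** A filter is *reference-free* if the following hold for each $n\ge r$.

- **(a)** $\Phi(c+tx;\,c+ty_1,\dots,c+ty_n)=c+t\,\Phi(x;y_1,\dots,y_n)$ for all $c\in\mathbb R^d$ and $t\ne0$.
- **(b)** There is $\gamma_n>0$ with $\Phi(x;v,\dots,v)=x+\gamma_n(v-x)$ for all $x,v$.
- **(c)** The lists that have a firm rest point are dense in $(\mathbb R^d)^n$.

**Remark 1.** Every rule $x+\gamma(y)(E(y)-x)$ with $\gamma(y)>0$ satisfies (c), even if $E$ and $\gamma$ are discontinuous. The definition therefore covers mixing one's own state with a trimmed mean, median or geometric median of the received vectors, provided ties are broken consistently with (a). It excludes memory, fixed clipping radii, and rules that never move. The distance filter of [1], followed by averaging, satisfies (b) and (c) and commutes with scalings about the auxiliary point. It fails (a) because it does not commute with translations.

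We now give the filter that attains the threshold. It adapts the safe-area construction of [7], [8], [11] to a chosen family of half-spaces. Fix a $\theta$-spanning set $H$ whose circuits have at most $\omega$ elements, and a basis $h_1,\dots,h_d\in H$. Given a list $y$ of length $n\ge\omega F+1$, an agent at $x$ proceeds as follows.

1. For $h\in H$, let $b_h$ be the $(F+1)$-th largest of the numbers $\langle h,y_j\rangle$.
2. Form the compact convex set $\Psi=\{v:\langle h,v\rangle\le b_h\text{ for all }h\in H\}$.
3. For each $e\in\{\pm h_1,\dots,\pm h_d\}$, let $\psi_e$ be the minimizer of $\langle e,\cdot\rangle$ over $\Psi$ that is nearest to the mean of $y$.
4. Output $\Phi_H(x;y)=\big(x+\sum_e\psi_e\big)/(2d+1)$.

**Lemma 1.** The set $\Psi$ is nonempty. If $e\in H$ and at least $(\omega-1)F+1$ entries of $y$ satisfy $\langle e,y_j\rangle\le c$, then some point of $\Psi$ satisfies this inequality.

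*Proof.* Replace $b_e$ by $\min\{b_e,c\}$. By compactness and Farkas' lemma, it suffices to solve each subsystem whose normals form a circuit. Such a subsystem has at most $\omega$ constraints. Each unmodified constraint excludes at most $F$ entries of $y$, and the modified one admits at least $(\omega-1)F+1$. So some entry satisfies the subsystem. Taking $c$ large gives the first claim. ∎

Every step commutes with the maps in (a). Property (b) holds with $\gamma_n=2d/(2d+1)$, and (c) follows from Remark 1. Thus $\Phi_H$ is reference-free.

## V. Assumptions and Main Results

**Assumption 2.** The step-sizes decrease strictly to zero, and $\sum_k\eta[k]=\infty$.

Such a sequence is *$\rho$-slow* if $\rho\le\eta[1]/\eta[0]\le\eta[2]/\eta[1]\le\cdots$. For any $\rho<1$, the step-sizes $c_1/(k+c_2)$ used in [2] are $\rho$-slow once $c_2$ is large.

### A. Convergence at the Threshold

Fix any $c\in\mathbb R^d$. By Assumption 1, there are $\theta'\in(0,\theta)$ and $R>0$ such that

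$$
f_i(x)\ge f_i(c)+\|x-c\|\cos\theta'\quad\text{for all } i\in\mathcal R \text{ and } \|x-c\|\ge R. \tag{2}
$$

In particular, every minimizer of $\sum_i f_i$ lies within $R$ of $c$.

**Theorem 1 (Convergence).** Suppose Assumptions 1 and 2 hold, the graph is $(\omega F+1)$-robust, and $\Phi=\Phi_H$. Then, for any Byzantine messages and all $i,j\in\mathcal R$,

$$
\|x_i[k]-x_j[k]\|\to0\qquad\text{and}\qquad\limsup_k\|x_i[k]-c\|\le R/\sin\theta .
$$

*Proof.* For $h\in H$, the number $b_h$ is at most the largest value of $\langle h,\cdot\rangle$ among the regular states. So the same bound holds at every point of $\Psi$, and at $z_i[k]$.

*Consensus.* We use the shrinking-set argument of [5], [8]. Fix a basis vector $e=h_l$ and a time $k$. Let $M$ and $m$ be the largest and smallest values of $\langle e,x_i[k]\rangle$ over $\mathcal R$. Put $\Delta[k]=M-m$ and $\alpha=1/(2d+1)$. At time $k+s$, all regular values lie between $m_s=m-s\eta[k]$ and $M_s=M+s\eta[k]$. Define the disjoint sets

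$$
\begin{aligned}
\mathcal U_s&=\{i\in\mathcal R:\langle e,x_i[k+s]\rangle>M_s-\alpha^s\Delta[k]/2\},\\
\mathcal L_s&=\{i\in\mathcal R:\langle e,x_i[k+s]\rangle<m_s+\alpha^s\Delta[k]/2\}.
\end{aligned}
$$

An agent's own state has weight $\alpha$, so $\mathcal U_{s+1}\subseteq\mathcal U_s$ and $\mathcal L_{s+1}\subseteq\mathcal L_s$.

Suppose $i\in\mathcal U_s$ has $\omega F+1$ in-neighbors outside $\mathcal U_s$. At least $(\omega-1)F+1$ of them are regular, so Lemma 1 gives $\langle e,\psi_e\rangle\le M_s-\alpha^s\Delta[k]/2$. Hence $i\notin\mathcal U_{s+1}$. The same argument with $-e$ applies to $\mathcal L_s$. By robustness, one of the two sets is empty after $N=|\mathcal R|$ steps. Therefore

$$
\Delta[k+N]\le(1-\alpha^N/2)\Delta[k]+2N\eta[k],
$$

and $\Delta[k]\to0$ for each basis vector.

*Boundedness.* Take $c=0$ and let $V_k=\max_{i\in\mathcal R}V(x_i[k])$. Then $V(z_i[k])\le V_k$. Write $z$, $g$ and $x^+$ for $z_i[k]$, $g_i[k]$ and $x_i[k+1]$. If $\|z\|<R$, then $V(x^+)\le R+\eta[k]$.

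Otherwise, (2) and convexity give $\langle g,z\rangle\ge\|z\|\cos\theta'$. So $\|g\|\ge\cos\theta'$ and $\angle(g,z)\le\theta'$. For large $k$ we also have $\angle(z,x^+)\le(\theta-\theta')/2$. Choose $h$ in the closure of $H$ with $\langle h,x^+\rangle=V(x^+)$. Then $\angle(h,x^+)\le\pi/2-\theta$. Adding the three angles gives

$$
\langle h,g\rangle\ge\beta:=\cos\theta'\,\sin\tfrac{\theta-\theta'}2>0,
$$

so $V(x^+)\le V(z)-\beta\eta[k]$.

Thus $V_{k+1}\le\max\{R+\eta[k],\,V_k-\beta\eta[k]\}$ for large $k$. Assumption 2 now gives $\limsup_kV_k\le R$. ∎

### B. What Happens Below the Threshold?

Our main result is that no reference-free filter does better, even if consensus is not required.

**Theorem 2 (Divergence).** Let $2\le r\le\omega F$ and let $\Phi$ be reference-free. There exist an $r$-robust graph, an $F$-local Byzantine set, and $\rho<1$ with the following property. For every $\rho$-slow step-size sequence, there are Byzantine messages and functions satisfying Assumption 1, each with a unique minimizer, such that (1) gives $\|x_i[k]\|\to\infty$ for all $i\in\mathcal R$.

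Appendix A proves this in four steps.

**Step 1:** Suppose the agents can be placed so that every pull points roughly along one direction $u$. We construct convex functions for which this configuration travels along $u$ forever.

**Step 2:** We build such configurations from subnetworks that hold one layer of agents at a fixed displacement from another. The achievable displacements are closed under addition.

**Step 3:** If no configuration exists for $u$, the displacements generate a proper convex cone. Magnifying a smooth point of its boundary reveals a family of parallel half-spaces that the filter's firm rest points must respect.

**Step 4:** If this happens for every $u$, the normals of these half-spaces form a $\theta$-spanning set. A circuit of size at least $\omega$ then contradicts (c).

Two variants are proved in Appendix C. The first concerns the setting of [3].

**Proposition 1.** Let $\kappa>1$ and $\sin\theta=(\kappa-1)/(\kappa+1)$, and let $r$ and $\Phi$ be as in Theorem 2. There is an $r$-robust graph on which the following holds for every sufficiently small constant step-size. For some initial states and Byzantine messages, and some strongly convex quadratics with common minimizer $0$ and condition numbers at most $\kappa$, the regular states grow geometrically.

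The second shows that, when $\theta$ is unrestricted, requiring consensus can replace condition (c).

**Proposition 2.** Let $r=(d+1)F$, and let $\Phi$ satisfy (a) and (b) with $\gamma_n\le1$. Then, for some $\theta$, one of the following holds:

- the conclusion of Theorem 2;
- on some $r$-robust graph, with functions satisfying Assumption 1, the Byzantine agents prevent consensus whenever $\eta[0]\le1$.

### C. How Large Is the Threshold?

**Theorem 3.** For all $d\ge1$ and $0<\theta<\pi/2$:

1. $d\sin^2\theta/100\le\omega-1\le\lceil2d\sin^2\theta\rceil$;
2. $\omega=2$ if and only if $\sin^2\theta\le1/d$;
3. $\omega=d+1$ if $\cos\theta<1/d$.

*Proof.* Put $s=\sin\theta$. Divide the coordinates as evenly as possible into $b=\min\{d,\lfloor s^{-2}\rfloor\}$ blocks. The unit vectors supported on a single block form a $\theta$-spanning set, and each circuit lies within one block. Hence

$$
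\omega\le1+\lceil d/b\rceil. \tag{3}
$$

This gives the upper bound in part 1 and the "if" direction of part 2. The lower bound in part 1 is proved in Appendix B.

Suppose $\omega=2$. An optimal $H$ then has the form $\{\pm h_1,\dots,\pm h_d\}$. Each vector of the dual basis has length at least $1$, so some signed sum $v$ of these vectors has $\|v\|^2\ge d$. Since $V(v)=1$, we get $s^2\le1/d$.

Suppose $\omega\le d$. Each element of an optimal $H$ is a combination of at most $d-1$ vectors of a fixed basis in $H$. So $H$ lies in $d$ hyperplanes, with unit normals $n_l$. As in Bang's plank argument, choose signs that maximize the length of $v=\sum_l\pm n_l$. Flipping one sign cannot increase this length, so $|\langle v,n_l\rangle|\ge1$ for each $l$. Also $\|v\|\le d$. Thus $v/\|v\|$ is at distance at least $1/d$ from every hyperplane, which forces $s^2\le1-1/d^2$. ∎

## VI. Examples

The experiment in [1] uses $d=3$, $F=2$ and a $15$-robust network. For these values of $d$ and $F$, Theorem 3 and (3) show that the reference-free threshold is

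- $5$ when $\sin^2\theta\le1/3$;
- $7$ when $1/3<\sin^2\theta\le1/2$;
- $9$ when $\cos\theta<1/3$.

Step 1 also shows that the distance filter cannot simply be deleted from the algorithm of [1]. Take $d=2$, $F=1$ and any $r\ge3$. Place $2r$ agents at the origin, two further regular agents at $(2,-3)$ and $(-3,2)$, and one Byzantine agent at $(1,1)$. The agents at the origin hear everyone, and the other three hear only the origin. A nonempty set that is not $r$-reachable contains more than half of the agents at the origin, so the graph is $r$-robust.

At the origin, the min-max step discards the two outer regular agents and keeps the Byzantine one. Every regular pull therefore has a positive component along $(1,1)$. After scaling the configuration down, Lemma 2 below gives divergence for $\theta$ close to $\pi/2$, however large $r$ is.

## VII. Conclusion and Future Work

For reference-free filters, the robustness needed for boundedness is exactly $\omega(d,\theta)F+1$, which is of order $F(1+d\sin^2\theta)$. With an auxiliary point, $2F+1$ suffices [2].

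Our lower bound is a worst case over directed graphs. The networks we construct have in-degrees $r$ and $2r$, and we do not bound their size. It remains open whether (3) is always an equality, and whether consensus can replace condition (c) at each fixed $\theta$.

## Appendix

### A. Proof of Theorem 2

For a unit vector $u$, let

$$
W=W_u=\{p:\|p\|<1,\ \langle p,u\rangle>\cos\theta\}.
$$

This set is open and contains a positive multiple of every vector at angle less than $\theta$ from $u$.

A *placement* assigns a point $s_j$ to every node, regular or Byzantine. It gives each regular node the pull $p_i=\Phi(s_i;y_i)-s_i$, where $y_i$ lists the points of its in-neighbors. A *formation* in direction $u$ is a placement on an $r$-robust graph, with an $F$-local Byzantine set, in which every regular pull lies in $W_u$.

**Step 1: A formation travels to infinity.**

**Lemma 2.** If $\Phi$ satisfies (a) for $t>0$ and has a formation, then the conclusion of Theorem 2 holds.

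*Proof.* Choose $\mu$ with $\cos\theta<\mu<\min_i\langle p_i,u\rangle$. Choose $a>0$ so small that each $q_i=p_i-au$ satisfies

$$
\|q_i\|<1,\qquad\langle q_i,u\rangle>\mu,\qquad\langle q_i,p_i\rangle>\mu\|p_i\|.
$$

Choose $C>0$ so large that each $w_i=Cu-s_i$ has $\langle w_i,u\rangle>0$. Finally, choose $\bar\varepsilon\in(0,1)$ so small that, for all $i\in\mathcal R$ and $0\le\varepsilon\le\bar\varepsilon$:

- (i) $\|q_i\|+\bar\varepsilon\|w_i\|\le1$;
- (ii) the convex cone $K_i=\{v:\langle q_i,v\rangle>(\mu+\bar\varepsilon\|w_i\|)\|v\|\}$ contains $p_i$ and $au+\varepsilon w_i$;
- (iii) $\langle w_i,au+\varepsilon(w_i-p_i)\rangle\ge a\langle w_i,u\rangle/2$.

Let $\rho=1-\bar\varepsilon$. For a $\rho$-slow sequence, the numbers $\varepsilon_k=1-\eta[k+1]/\eta[k]$ are nonincreasing and lie in $[0,\bar\varepsilon]$. We will realize the trajectory

$$
x_j[k]=c[k]+\eta[k]s_j,\qquad c[k]=\sum_{l<k}\eta[l](a+C\varepsilon_l)\,u ,
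$$

which tends to infinity. Each Byzantine node $j$ sends $x_j[k]$. Along this trajectory, (a) gives $z_i[k]=x_i[k]+\eta[k]p_i$. Also

$$
x_i[k+1]-x_i[k]=\eta[k](au+\varepsilon_kw_i).
$$

It therefore suffices to construct $f_i$, with unique minimizer $x_i[0]$, such that

$$
\partial f_i(z_i[k])=\{q_i-\varepsilon_kw_i\}\quad\text{for all }k. \tag{4}
$$

Put $v_k=z_i[k]-x_i[0]$. Then

$$
v_k=\eta[k]p_i+\sum_{l<k}\eta[l](au+\varepsilon_lw_i),
$$

so $v_k\in K_i$ by (ii). Moreover, $v_{k+1}-v_k=\eta[k](au+\varepsilon_k(w_i-p_i))$. By (iii), the numbers $\tau_k=\langle w_i,v_k\rangle$ increase strictly to infinity.

Piecewise linear interpolation of the derivative now gives a convex $C^1$ function $\varphi:\mathbb R\to\mathbb R$ with $\varphi(0)=0$, $|\varphi'|\le\bar\varepsilon$ and $\varphi'(\tau_k)=-\varepsilon_k$. Define

$$
f_i(x_i[0]+v)=\max\big\{\langle q_i,v\rangle+\varphi(\langle w_i,v\rangle),\ \mu\|v\|\big\}.
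$$

By (i), this function satisfies Assumption 1, and its unique minimizer is $x_i[0]$. On $K_i$ the first term is strictly larger than the second, which proves (4). ∎

**Step 2: Achievable displacements.**

Fix $u$ and write $\gamma=\gamma_{2r}$. A *layer* is a set of $2r$ regular nodes. A *gadget with displacement $e$* is a placement on an acyclic graph, with an $F$-local Byzantine set and disjoint layers $I$ and $O$, such that:

- the nodes of $I$ sit at $0$ and have no in-neighbors;
- the nodes of $O$ sit at $e$;
- every node outside $I$ has $r$ or $2r$ in-neighbors and, if regular, has its pull in $W$;
- any node with an in-neighbor in $I$ has exactly $I$ as its in-neighbor set.

Let $D$ be the set of displacements of gadgets.

**Lemma 3.** If $\Phi$ satisfies (a) and (b), then:

1. $-W/\gamma\subseteq D$.
2. $D+D\subseteq D$.
3. If all but at most $F$ entries of $y=(y_1,\dots,y_r)$ lie in $D$, and $\Phi(x;y)-x\in W$, then $x\in D$.
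4. If $D$ meets $W/\gamma$, there is a formation in direction $u$.

*Proof.* For part 1, let each node of $O$ hear $I$. By (b), its pull is $-\gamma e$.

For part 2, translate the second gadget and identify its input layer with the output layer of the first.

For part 3, take a gadget for each entry $y_j\in D$, with all these gadgets sharing one input layer $I$, and select an output node from each. For each remaining entry, add a Byzantine node at $y_j$ that hears $I$. Then add a layer at $x$ whose nodes hear these $r$ nodes, in order.

For part 4, take a gadget with $\gamma e\in W$ and let every node of $I$ hear $O$. The new pulls equal $\gamma e$. It remains to check robustness.

Let $\mathcal S$ be nonempty and not $r$-reachable. All in-degrees are at least $r$, so every node of $\mathcal S$ has an in-neighbor in $\mathcal S$. Hence $\mathcal S$ contains a cycle, and every cycle passes through $I$. Some node of $\mathcal S$ therefore hears all of $I$, which forces $|\mathcal S\cap I|\ge r+1$. Any two such sets intersect, so the graph is $r$-robust. ∎

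**Step 3: An obstruction is a half-space.**

Call a unit vector $h$ *safe* if the following holds for every list $y$ of length $r$, every firm rest point $x^0$ of $y$, and every real $c$:

$$
\langle h,y_j\rangle<c\ \text{ for all but at most $F$ indices }j\quad\Longrightarrow\quad\langle h,x^0\rangle\le c .
$$

The maps in (a) preserve firm rest points. In particular, the set of safe vectors is symmetric.

**Lemma 4.** If there is no formation in direction $u$, some safe $h$ satisfies $\langle h,u\rangle\ge\sin\theta$.

*Proof.* Let $\Gamma$ be the interior of the convex cone generated by $D$. It contains $-W$, and its closure contains $D$. We first show that

$$
e\in\Gamma\quad\Longrightarrow\quad te\in D\ \text{ for all large }t. \tag{5}
$$

Fix $e_0\in-W/\gamma$. Since $\Gamma$ is open, we can write $e=\lambda_0e_0+\sum_{j\ge1}\lambda_je_j$, a finite sum with $\lambda_0>0$, $\lambda_j\ge0$ and $e_j\in D$. With $n=\lfloor t\lambda_0\rfloor$,

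$$
te=n(e_0+\xi_t/n)+\sum_{j\ge1}\lfloor t\lambda_j\rfloor e_j ,
$$

where $\xi_t$ is bounded in $t$. For large $t$, the point $e_0+\xi_t/n$ lies in the open set $-W/\gamma$. Parts 1 and 2 of Lemma 3 give (5).

Fix $w\in W$. If $\Gamma=\mathbb R^d$, then (5) gives $(n+1)w/\gamma\in D$ for some positive integer $n$. Adding $n$ copies of $-w/\gamma$ gives $w/\gamma\in D$, so part 4 of Lemma 3 produces a formation. Hence $\Gamma\ne\mathbb R^d$.

The boundary of $\Gamma$ therefore has a point $b$ with a unique supporting hyperplane [15, §2.2]. Let $h$ be its outer unit normal. Since $\Gamma$ is a cone, $\langle h,b\rangle=0$ and $\langle h,\cdot\rangle\le0$ on $D$. In particular, $\langle h,\cdot\rangle\ge0$ on $W$, so $\angle(h,u)\le\pi/2-\theta$.

If $\langle h,v\rangle<0$, then $b+\varepsilon v\in\Gamma$ for all small $\varepsilon>0$. Otherwise the ray from $b$ in direction $v$ would miss $\Gamma$, and separating the two would give a second supporting hyperplane at $b$.

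To prove that $h$ is safe, take $y$, $x^0$ and $c$ as in the definition, and translate so that $c=0$. For small $\varepsilon>0$, all but at most $F$ entries of $y'=(b+\varepsilon y_j)_j$ lie in $\Gamma$. The point $x'=b+\varepsilon x^0$ is a firm rest point of $y'$. So there are points $x_t\to x'$, as $t\to\infty$, with

$$
\Phi(x_t;y')-x_t=w/t .
$$

By (a), the pull of $ty'$ on $tx_t$ equals $w$. For large $t$, (5) and part 3 of Lemma 3 give $tx_t\in D$. Thus $\langle h,x_t\rangle\le0$. Taking the limit yields $\langle h,x^0\rangle\le0$. ∎

**Step 4: The Helly obstruction.**

Suppose there is no formation in any direction. By Lemma 4, the safe vectors form a $\theta$-spanning set. This set has a circuit $h_1,\dots,h_t$ with $t\ge\omega$. After changing signs, we may assume $\sum_l\lambda_lh_l=0$ with all $\lambda_l>0$.

Any $t-1$ of these vectors are independent. So for each $l$ there is $v_l$ with $\langle h_j,v_l\rangle=-2$ for all $j\ne l$. Since $r\le tF$, we can form a list of length $r$ that uses each $v_l$ at most $F$ times. By (c), an arbitrarily small perturbation $y$ of this list has a firm rest point $x^0$.

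For each $j$, all but at most $F$ entries of $y$ have inner product less than $-1$ with $h_j$. Safety gives $\langle h_j,x^0\rangle\le-1$ for every $j$, contradicting $\sum_j\lambda_jh_j=0$.

A formation therefore exists, and Lemma 2 completes the proof. ∎

### B. The Lower Bound in Theorem 3

We use two published results.

- **Seymour's lemma** ([16]; see [17, Theorem 5.5]). If $C$ is a longest circuit of a finite connected matroid $M$, then every circuit of $M/C$ has fewer than $|C|$ elements.
- **Šidák's inequality** [18]. The standard Gaussian measure of a finite intersection of origin-symmetric slabs is at least the product of their measures.

The forest in the next proof is the standard iteration of Seymour's lemma, as in [16], [17].

**Lemma 5.** Let $E$ be a finite symmetric set of unit vectors spanning $\mathbb R^d$, with all circuits of size at most $m+1$. Then $E$ lies in a union of at most $d\,2^m$ subspaces, each of dimension at most $2m$.

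*Proof.* We build a rooted forest recursively from pairs $(X,U)$, where $X\subseteq E$ is symmetric and $U$ is a subspace. Start with $(E,\{0\})$.

Discard the vectors of $X$ that lie in $U$. Split the rest into the connected components of their linear matroid modulo $U$. Each component $Y$ is symmetric, so it contains a circuit. Make a longest circuit $C$ of $Y$ modulo $U$ a node of the forest. Its subtrees are obtained from $(Y,\,U+\operatorname{span}C)$.

Every node has between $2$ and $m+1$ elements. By Seymour's lemma, sizes decrease strictly along a path from a root, so such a path has at most $m$ nodes. The ranks $|C|-1$ sum to $d$, so the forest has at most $d$ nodes.

Fix $h\in E$. Since $h$ is eventually discarded, there is a path $C_1,\dots,C_q$ from a root with $h\in U_q$, where $U_j=\operatorname{span}(C_1\cup\dots\cup C_j)$ and $U_0=\{0\}$. Each $C_j$ is a circuit modulo $U_{j-1}$. Modulo $U_{q-1}$, write

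$$
h=\sum_{v\in C_q}a_vv,\qquad 0=\sum_{v\in C_q}\lambda_vv,
$$

where every $\lambda_v$ is nonzero. Let $\tau$ be a least frequent value among the ratios $a_v/\lambda_v$, and replace $a_v$ by $a_v-\tau\lambda_v$. Now either all coefficients vanish, or at least one and at most half of them vanish. The remainder lies in $U_{q-1}$, and we repeat the procedure on it with $C_{q-1},\dots,C_1$.

This expresses $h$ with nonzero coefficients on a set $T\subseteq E$. The set $T$ omits an element of every $C_j$, so it is independent. Either $T=\{h\}$ or $T\cup\{h\}$ is a circuit, and in both cases $|T|\le m$.

Also, $T$ contains at least half of each $C_j$ that it meets. So $h$ lies in the span of a subcollection of the path with at most $2m$ vectors in total. There are at most $d$ paths, and each has at most $2^m$ subcollections. ∎

We finish with a standard volume estimate in the style of Gluskin [19]. Let $m=\omega-1$, let $H$ be optimal, and fix $0<s<\sin\theta$. By compactness, $H$ has a finite symmetric subset $E$ with $\max_{h\in E}\langle h,x\rangle\ge s\|x\|$ for all $x$.

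Apply Lemma 5 to $E$. In each resulting subspace, take a $1/2$-net of the unit sphere with at most $5^{2m}$ points. Two unit vectors at distance at most $1/2$ have inner product at least $7/8$. We thus obtain $N\le d\,50^m$ unit vectors $e_j$ with

$$
\max_j\langle e_j,x\rangle\ge\tfrac78s\|x\|\quad\text{for all }x .
$$

Hence $P=\{x:|\langle e_j,x\rangle|\le\sqrt{10m}\text{ for all }j\}$ lies in the ball of radius $R$, where $R^2=640m/(49s^2)$.

By Šidák's inequality, $P$ has Gaussian measure at least $(1-e^{-5m})^N\ge e^{-d/2}$. The ball has Gaussian measure at most $(2\pi)^{-d/2}$ times its volume, which is at most $(eR^2/d)^{d/2}$. Therefore $R^2\ge d/e^2$, and so $m\ge ds^2/100$. Let $s\uparrow\sin\theta$. ∎

### C. Proofs of the Propositions

*Proof of Proposition 1.* Take the formation from Appendix A and scale it by $\cos\theta$. Every $p\in W_u$ satisfies $\|p\cos\theta-u\|<\sin\theta$, so the new pulls satisfy $\|p_i-u\|<\sin\theta$. Choose $a>0$ with $\|p_i-au-u\|<\sin\theta$ for all $i$. For a constant step-size $\eta$, put

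$$
\zeta_i=u+\eta(s_i+p_i),\qquad g_i=p_i-au-a\eta s_i .
$$

If $\eta$ is small, then $\|g_i-\zeta_i\|\le\|\zeta_i\|\sin\theta$. Adding a scaled reflection to the identity gives a symmetric matrix $Q_i$ with $Q_i\zeta_i=g_i$ and eigenvalues in $[1-\sin\theta,1+\sin\theta]$. Its condition number is at most $\kappa$.

Let $f_i(x)=\frac12\langle x,Q_ix\rangle$. By (a), the trajectory $x_j[k]=(1+a\eta)^k(u+\eta s_j)$ gives $z_i[k]=(1+a\eta)^k\zeta_i$, and substitution shows that it satisfies (1). ∎

*Proof of Proposition 2.* Consider vectors $v_0,\dots,v_d$ that span $\mathbb R^d$ and sum to zero. Let $y$ list $F$ copies of each in order, and put $p=\Phi(0;y)$.

Suppose $p\ne0$ for some such choice. Write $p=\sum_la_lv_l$ with all $a_l\ge0$, $a_i=0$ and $a_j>0$, for suitable indices $i,j$. Choose $u$ with $\langle u,v_i\rangle=-1$ and $\langle u,v_l\rangle=-\varepsilon$ for $l\ne i,j$. Then $\langle u,v_j\rangle\ge1$, so $\langle u,p\rangle>0$ for small $\varepsilon>0$. Normalize $u$.

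For small $t>0$ and then small $\delta>0$, the vectors

$$
tp,\qquad\gamma\delta u,\qquad-\gamma(\delta u+tv_l)\quad(l\ne j)
$$

have norm below $1$ and positive inner product with $u$. They therefore lie in $W_u$ for $\theta$ close to $\pi/2$. Parts 1 and 3 of Lemma 3 give $\delta u\in D$, and part 4 gives a formation. Lemma 2 yields divergence.

Now suppose $p=0$ for every choice. Take a clique of $2r+1$ regular nodes. Add $dF$ regular relays and $F$ Byzantine nodes, all hearing the clique. Add a last regular node that hears only these $r$ added nodes, with the Byzantine nodes listed first. Any nonempty set that is not $r$-reachable contains more than half of the clique, so the graph is $r$-robust.

Use the functions $\sqrt{1+\|x-c_i\|^2}$. Set $c_i=0$ on the clique, $c_i=e_l$ on the $l$-th group of $F$ relays, and $c_i=-\mathbf 1$ on the last node. Here $e_l$ is a coordinate vector and $\mathbf 1$ is the all-ones vector.

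The clique stays at $0$. By (b) and $\eta[0]\le1$, the $l$-th group stays at $t_ke_l$ with $0<t_k\le1$. Its offsets $v_l=\mathbf 1+t_ke_l$ from the last node are linearly independent. The Byzantine nodes send the point with offset $v_0=-\sum_{l\ge1}v_l$. The last node then has zero pull and zero gradient, and it stays at $-\mathbf 1$ forever. ∎
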